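# Graph Convolutional Networks with Bounded, Stable Radius-One Features Can Need Exponential Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph convolutional network (GCN) is often initialized with features computed from the neighborhood of each vertex. Magner's study of the embedding dimension of GCNs leaves this case open. We treat it for neighborhoods of radius one, the only nontrivial radius for graphons bounded away from zero. We assume that the features are bounded, ignore vertex labels, and are *stable*, meaning that they converge as the graph grows. The product of the weight norms is bounded, and the output is perturbed by uniform noise at its natural scale.

Suppose that two graphons, both bounded below by a constant, can be told apart from a sample with $m$ vertices. We show that dimension $\exp(O(m))$ suffices for such a GCN to distinguish them from one large sample. Our main result is a matching lower bound. For a certain pair of stochastic block models, dimension $\exp(\Omega(m))$ is necessary, at every depth and for every 1-Lipschitz activation fixing $0$. The same example shows that graphons at cut distance at least $\delta$ can require dimension $\exp(\delta^{-2+o(1)})$.

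## 1. Introduction

A graph convolutional network (Kipf and Welling, 2017) turns a graph into a vector in $\mathbb R^d$. It begins with a vector at each vertex, repeatedly averages over neighbors and applies a weight matrix and an activation, and finally averages over all vertices. One can measure the quality of this representation by asking which random graph models remain distinguishable after it is applied.

In *The role of dimension in graph convolutional networks*, cited below as [M], Magner uses this criterion to study the embedding dimension $d$. He finds that its influence is weak when there are two hypotheses. Remark 11 of [M] observes that initial vectors often depend on the input graph, and that some restriction on this dependence is needed. It proposes that each initial vector be a function of a ball of fixed radius around its vertex, and leaves this model unexplored.

For the graphons of [M], which are bounded away from zero, a large sample has diameter at most two. A ball of radius two is therefore the whole graph, while a ball of radius zero carries no information. We study radius one. There we find that, for bounded and stable features, the dimension needed for just two hypotheses can be exponentially large.

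### 1.1. Prior work

The testing problem and the noise model come from Magner, Baranwal and Hero (2020) and [M]. The limitations studied in those works come from degree profiles. Neighborhood features can overcome them, since they can count triangles. Keriven, Bietti and Vaiter (2021) show that node identifiers also increase the power of graph networks on large random graphs.

Neighborhood features and substructure counts are used by Bouritsas et al. (2020), Chen et al. (2020), and Sandfelder et al. (2021). The closest model to ours is the class $N_1$ of Papp and Wattenhofer (2022), in which each vertex receives the isomorphism type of its induced radius-one neighborhood. They show that this class is incomparable with higher-order Weisfeiler–Leman tests. Their results concern exact distinguishability of finite graphs, with arbitrary real numbers as features, and so do not bound the dimension under noise. Loukas (2020) and Aamand et al. (2022) prove lower bounds on network size for graph isomorphism tasks and for simulating color refinement.

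Shotgun assembly (Mossel and Ross, 2019; Gaudio and Mossel, 2022) recovers a graph from the complete list of its neighborhoods by matching them against one another. In our problem, each neighborhood is first compressed to a bounded vector.

**Sources of the techniques.** Our example uses a twist that local symmetries cannot remove, an idea of Cai, Fürer and Immerman (1992). Robust versions of that idea appear in O'Donnell et al. (2014). We hide the twist from neighborhoods using coset coding for erasures (Ozarow and Wyner, 1984). We also use the known fact that message passing cannot separate models with matching equitable partitions (Morris et al., 2019; see Böker et al., 2023, for graphons). The new step is to make passage to a neighborhood act as an erasure channel, while keeping the twist hidden from subsequent message passing and visible in a small sample. Our upper bound uses inverse probability weighting in the spirit of Horvitz and Thompson (1952).

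### 1.2. Main problem: Distinguishing graphons with local features

Fix graphons $W_0,W_1$ and a constant $\epsilon>0$. Draw a uniform bit $B$ and an $n$-vertex graph from $W_B$. A GCN with radius-one features maps the graph to $\hat H\in\mathbb R^d$. We observe the vector $H$ obtained by adding independent noise, uniform on $[-\epsilon/n,\epsilon/n]$, to each coordinate. As in [M], the entries of $\hat H$ have scale $1/n$. We ask how large $d$ must be to recover $B$ as $n\to\infty$. The network and the test may be designed for the given pair.

### 1.3. Summary of contributions

We compare $d$ with the number $m$ of vertices that an unrestricted test needs. For bounded local GCNs (Definition 2), fixed $\epsilon$, and graphons bounded below by a fixed $\ell\le 1/10$, the worst-case dimension is $\exp(\Theta(m))$. Theorem 4 gives the lower bound and Theorem 5 gives the upper bound.

We also show that the entrywise bound on the features matters. Suppose it is replaced by the weaker norm constraint of [M], imposed only on typical samples. Then dimension one suffices for two hypotheses whenever $\epsilon\le\ell/6$ (Theorem 8).

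## 2. Main results

### 2.1. Notation and preliminaries

A graphon is a symmetric measurable function $W:\Omega^2\to[0,1]$ on a probability space $(\Omega,\mu)$. Here $\Omega$ will be $[0,1]$ or a finite set, and we can always pass to $[0,1]$ with Lebesgue measure. The graph $G(n,W)$ has independent latent points $x_v\sim\mu$, and conditionally independent edges with probabilities $W(x_u,x_v)$. We call $W$ *$\ell$-lower bounded* if $W\ge\ell$. Two graphons are *equivalent* if their samples have the same law for every $n$.

The cut norm is $\|U\|_\square=\sup_{S,S'}|\int_{S\times S'}U|$. The cut distance $d_{cut}(W_0,W_1)$ is the infimum of $\|W_0-W_1\|_\square$ over measure-preserving relabelings. "With high probability" means with probability tending to one as $n\to\infty$.

Let $\hat A$ be the random walk matrix of $G$, and let $\pi_G$ be its stationary distribution. A GCN with $K$ layers and dimension $d$ computes

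$$
M^{(h+1)}=\sigma\big(\hat A M^{(h)}V^{(h)}\big)\quad(0\le h<K),\qquad \hat H=\frac1n\mathbf 1^TM^{(K)},
$$

where $V^{(h)}\in\mathbb R^{d\times d}$. The activation $\sigma$ is any 1-Lipschitz function with $\sigma(0)=0$, such as the identity, ReLU, or $\tanh$. For a matrix $V$, let $\|V\|$ be the largest $\ell_1$ norm of a column. This is $\|V^T\|_{op,\infty}$ in the notation of [M].

The *link* $L(v)$ is the subgraph induced on the neighbors of $v$. It contains the same information as the rooted ball of radius one.

**Definition 1 (Stable features).** Let $\phi_n$ be an isomorphism-invariant map from graphs with fewer than $n$ vertices to $\mathbb R^d$. The sequence $(\phi_n)$ is *stable* if the following holds for every graphon $U$ and every $p\in(0,1]$. When $N\sim\mathrm{Bin}(n-1,p)$, the vector $\phi_n(G(N,U))$ converges in probability to a constant.

Examples include the normalized degree, subgraph densities in the link, and continuous functions of finitely many of these. We do not require the limit to be continuous in $U$, and we impose no computational restriction.

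**Definition 2 (Local GCNs).** A *local GCN* is a sequence of GCNs, of fixed dimension $d$, in which row $v$ of $M^{(0)}$ is $(\lambda/n)\phi_n(L(v))$ for a stable sequence $(\phi_n)$. The scale $\lambda>0$, the depth, the weights and the activation may depend on $n$. The network is *bounded* if

$$
\|\phi_n\|_\infty\le1\qquad\text{and}\qquad \lambda\prod_{h<K}\|V^{(h)}\|\le1 .
$$

On every graph, a bounded local GCN satisfies the product constraint of [M],

$$
\|M^{(0)}\|\prod_{h<K}\|V^{(h)}\|\le1. \tag{1}
$$

Replacing $1$ by another constant amounts to rescaling $\epsilon$. The paper [M] also bounds $\sum_h\|V^{(h)}\|$. Our lower bound does not need this. Our constructions use identity weights and a positively homogeneous activation, so they meet that constraint after dividing each weight by $K$ and multiplying $\lambda$ by $K^K$.

**Definition 3 (Witness size and required dimension).** The *witness size* $m(W_0,W_1)$ is the least $m$ for which some set $E$ of graphs on $[m]$ satisfies

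$$
\Pr[G(m,W_0)\in E]\ge\tfrac34,\qquad \Pr[G(m,W_1)\in E]\le\tfrac14 .
$$

The *required dimension* $d_\epsilon(W_0,W_1)$ is the least $d$ for which some bounded local GCN and some sequence of tests achieve $\limsup_n\Pr[\hat B\ne B]\le1/4$.

The witness size is finite exactly when the graphons are inequivalent, by the law of large numbers applied to disjoint blocks of vertices.

### 2.2. Main results

#### 2.2.1. An exponential lower bound

**Theorem 4 (Lower bound).** There are absolute constants $c,\Lambda,r_0>0$ such that, for every integer $r\ge r_0$, there are two $\frac1{10}$-lower bounded stochastic block models $W_0,W_1$ with the following properties.

(a) $m(W_0,W_1)\le\Lambda r$.

(b) $d_{cut}(W_0,W_1)\ge c\,r^{-1/2}(\log r)^{-5}$.

(c) For every $\epsilon>0$, every bounded local GCN of dimension $d$, and every sequence of tests,

$$
\liminf_{n\to\infty}\Pr[\hat B\neq B]\ \ge\ \frac12-\frac{125\,d}{\epsilon}\,e^{-r/50}.
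$$

In particular, $d_\epsilon(W_0,W_1)\ge \epsilon e^{r/50}/500$.

#### 2.2.2. A matching upper bound

**Theorem 5 (Upper bound).** Let $W_0,W_1$ be $\ell$-lower bounded, with witness size $m<\infty$. Put

$$
J=\lceil\log_3(2/\ell^3)\rceil,\qquad \Delta=\tfrac12\left(\tfrac34\right)^J\ell^{Jm+2}.
$$

For every $d$, there are a bounded local GCN of dimension $d$ and a test with

$$
\limsup_{n\to\infty}\Pr[\hat B\ne B]\le\tfrac12\exp\left(-\frac{d\Delta}{4\epsilon}\right).
$$

The network has identity weights, identity or ReLU activation, and any prescribed depth $K(n)\to\infty$. In particular, $d_\epsilon(W_0,W_1)\le\lceil4\epsilon/\Delta\rceil$.

**Corollary 6.** Fix $\epsilon>0$ and $0<\ell\le1/10$. Among pairs of $\ell$-lower bounded graphons with witness size at most $m$, the largest required dimension is $\exp(\Theta(m))$ as $m\to\infty$. For every sufficiently small $\delta$, some $\ell$-lower bounded pair at cut distance at least $\delta$ requires dimension

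$$
\exp\Big(\Omega\big(\delta^{-2}/\log^{10}(1/\delta)\big)\Big).
$$

The lower bounds follow from Theorem 4 with $r=\lfloor m/\Lambda\rfloor$, and with $r$ a small constant multiple of $\delta^{-2}/\log^{10}(1/\delta)$, respectively.

**Remark 7.** The exponential cost is specific to radius one. At radius two, every vertex can compute the fraction of $m$-tuples of the whole graph that induce a member of $E$. This feature lies in $[0,1]$, and its limits under the two hypotheses differ by at least $1/2$. The test in Section 4.3 then needs only $O(1+\epsilon)$ coordinates.

#### 2.2.3. The role of boundedness, and the multiclass setting

Constraint (1) bounds the average size of a feature. It allows a feature to be very large at a few vertices, and this removes the exponential cost. We state the result for $k$ equally likely hypotheses.

**Theorem 8.** Let $W_0,\dots,W_{k-1}$ be pairwise inequivalent $\ell$-lower bounded graphons. Consider local GCNs that satisfy (1) with high probability under each hypothesis. If

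$$
\big(1+\lfloor \ell/(6\epsilon)\rfloor\big)^d\ge k,
$$

then one of these networks, of dimension $d$, has error probability tending to zero. Conversely, error probability tending to zero requires $(1+1/(\ell\epsilon))^d\ge k$.

The converse is a volume form of Theorem 9 of [M]. In this larger class of networks and for small $\epsilon$, the order $\log k/\log(1/\epsilon)$ is therefore attained, up to rounding, for every such family of graphons.

## 3. Conclusions

For bounded, stable radius-one features, fixed noise level, and graphons bounded below by a fixed $\ell\le1/10$, the worst-case embedding dimension is exponential in the witness size. Neither depth nor the choice of a 1-Lipschitz activation removes this cost.

We have not determined the constant in the exponent, or the sharp dependence on cut distance. Our lower bound also uses stability. It does not cover features that retain random fluctuations of the link as $n\to\infty$.

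## 4. Proofs

### 4.1. Sampling estimates

Write $N(Y)$ for the set of common neighbors of a vertex set $Y$, and define

$$
Q_W(y_1,\dots,y_s)=\int\prod_{i=1}^sW(x,y_i)\,d\mu(x).
$$

Let $d_W(y)=Q_W(y)$ be the degree function, and let $D(W)=\int d_W\,d\mu$.

**Lemma 9.** Let $G\sim G(n,W)$ and fix $s$. With high probability, uniformly over nonempty sets $Y$ of at most $s$ vertices,

$$
|N(Y)|/n=Q_W(x_Y)+o(1). \tag{2}
$$

If $W$ is $\ell$-lower bounded, then with high probability, uniformly in $v$ and $K$,

$$
n\pi_G(v)=\frac{d_W(x_v)}{D(W)}+o(1),\qquad
\Big\|\frac1n\mathbf 1^T\hat A^K-\pi_G\Big\|_1\le2\Big(1-\frac{\ell^2}2\Big)^K. \tag{3}
$$

The ratio $d_W/D(W)$ takes values in $[\ell,1/\ell]$.

*Proof.* Given $x_Y$, the other vertices belong to $N(Y)$ independently, each with probability $Q_W(x_Y)$. Hoeffding's inequality and a union bound give (2). The case $|Y|=1$ and the law of large numbers give the first part of (3). The case $|Y|=2$ gives $\sum_w\min(\hat A_{uw},\hat A_{vw})\ge\ell^2/2$ for all $u,v$. Thus each step of the walk contracts total variation distance by a factor $1-\ell^2/2$. ∎

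Given $x_v=x$, each other vertex independently enters $L(v)$, with its latent point governed by the subprobability measure $W(x,y)\,d\mu(y)$. Edges within the link are then drawn according to $W$. Hence $L(v)$ has a law of the form in Definition 1, with $p=d_W(x)$. A uniformly bounded stable feature therefore has a limit $f(x)$ at each latent point. By bounded convergence and Markov's inequality,

$$
\frac1n\sum_v\|\phi_n(L(v))-f(x_v)\|_\infty\longrightarrow0\quad\text{in probability}. \tag{4}
$$

### 4.2. Proof of Theorem 4

We encode a word $t\in\{\pm1\}^r$ in the block probabilities. The hypothesis is the coset of $t$ modulo a linear code. Passing to a link erases about half of the coordinates of $t$, which hides the coset. The common neighbors of two suitable vertices reveal it.

#### The code

Products of sign vectors are coordinatewise. For $a\in\{\pm1\}^r$, let $S(a)=\{i:a_i=1\}$. Given a subgroup $C\le\{\pm1\}^r$, call $a$ *good* if, for every $i\in[r]$, every sign pattern on $S(a)\cup\{i\}$ is the restriction of a word of $C$.

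**Lemma 10.** For all large $r$, there are a subgroup $C$ and a word $\tau$ such that:

1. a uniformly random $a$ is good with probability at least $1-2e^{-r/50}$;
2. each coordinate of a uniformly random word of $C$ is a uniform sign;
3. the Hamming distance between $C$ and $\tau C$ exceeds $r/25$.

*Proof.* Let $C$ be the row space of a uniformly random $\lfloor3r/4\rfloor\times r$ matrix over $\mathbb F_2$, written multiplicatively. Restriction to a set of coordinates is surjective exactly when the corresponding columns are independent. For a set of at most $0.6r+1$ coordinates, a union bound over linear combinations shows that this fails with probability at most $4\cdot2^{-0.15r}$.

Also, $\Pr[|S(a)|>0.6r]\le e^{-r/50}$. The expected fraction of words that are not good is thus at most

$$
e^{-r/50}+4r\,2^{-0.15r}\le2e^{-r/50}.
$$

Fix a code meeting this bound. Property 2 follows from the existence of a good word.

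The binary entropy of $1/25$ is less than $0.243$. Hence the balls of radius $r/25$ around $C$ cover at most $2^{0.993r}$ words. Choose $\tau$ outside them. ∎

#### The block models

Put $\theta=1/10$ and $q=\lceil\log_2r\rceil$. Assign distinct binary strings $(\mathrm{bit}_j(i))_{j\in[q]}$ to the indices $i\in[r]$. Let $e(1)=1$, and let $e(j)=2$ for $j\ge2$. The space $\Omega$ has two kinds of points:

- *landmark points* $(j,w,z)$, with $j\in[q]$, $w\in C$ and $z\in\{\pm1\}^r$;
- *data points* $(i,s_1,s_2,z)$, with $i\in[r]$, $s_1,s_2\in\{\pm1\}$ and $z\in\{\pm1\}^r$.

Their *labels* are $\mathsf L_j$ and $\mathsf D_i$, respectively.

For $t\in\{\pm1\}^r$, define a probability measure $\mu_t$ as follows. Each kind has probability $1/2$, and $z$ is uniform and independent of everything else. For a landmark, $j$ and $w$ are independent and uniform. For a data point, $i$ is uniform, and given $i$ the pair $(s_1,s_2)$ has probability $(1+\theta t_is_1s_2)/4$.

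Define a symmetric function of the labels by

$$
\rho(\mathsf L_j,\mathsf L_{j'})=\frac34+\frac{j+j'}{8q},\qquad
\rho(\mathsf L_j,\mathsf D_i)=\frac{1+\mathrm{bit}_j(i)}8,\qquad
\rho(\mathsf D_i,\mathsf D_{i'})=\frac18 .
$$

Set $\psi(x,y)=1$ if $y$ is a landmark. If $y=(i,s_1,s_2,z')$ is a data point, set

$$
\psi(x,y)=
\begin{cases}
(1+\theta z_is_1s_2)(1+\theta w_is_{e(j)}),&x=(j,w,z)\text{ is a landmark},\\
1+\theta z_is_1s_2,&x\text{ is a data point with last entry }z.
\end{cases}
$$

Finally, let

$$
W(x,y)=\rho(x,y)\,\psi(x,y)\,\psi(y,x),
$$

where $\rho$ is evaluated on the labels. Between two landmarks, $W\in[3/4,1]$. For every other pair, $W\in[0.81/8,\,1.21/4]$. Thus $1/10\le W\le1$.

Our graphons are $W_0=(W,\mu_{\mathbf 1})$ and $W_1=(W,\mu_\tau)$.

#### What a link reveals

Under $\mu_t$, the *signature* $\kappa_t(x)$ of a point consists of its label, the word $a=zt$, and, for a data point, the sign $\chi=t_is_1s_2$. A signature is *good* if $a$ is good.

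The law $p$ of the signature does not depend on $t$. Indeed, $a$ is uniform and independent of the other entries, and $\chi$ has law $(1+\theta\chi)/2$. Signatures that are not good have total mass at most $2e^{-r/50}$.

**Lemma 11.** Suppose that $\kappa_t(x)=\kappa_{t'}(x')$ is good. Then, for every $n$, the link of a vertex at $x$ under $\mu_t$ has the same law as the link of a vertex at $x'$ under $\mu_{t'}$.

*Proof.* The law of the link is determined by $W$ and the measure $\nu_{t,x}(y)=\mu_t(y)W(x,y)$. We use two operations that preserve this law.

*Erasure.* Let $z$ be the last entry of $x$. The measure $\nu_{t,x}$ depends on $(t,z)$ only through the factors

$$
(1+\theta t_is_1s_2)(1+\theta z_is_1s_2)
$$

at data points $y=(i,s_1,s_2,z')$. Such a factor equals $1-\theta^2$ when $a_i=-1$. It equals $(1+\theta t_is_1s_2)^2$ when $a_i=1$. So, with the other entries of $x$ fixed, $\nu_{t,x}$ depends only on $a$ and the restriction of $t$ to $S(a)$.

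*Symmetry.* For $c^1,c^2\in C$, let $g:\Omega\to\Omega$ be the bijection

$$
\begin{aligned}
(j,w,z)&\mapsto(j,\;c^{e(j)}w,\;c^1c^2z),\\
(i,s_1,s_2,z)&\mapsto(i,\;c^1_is_1,\;c^2_is_2,\;c^1c^2z).
\end{aligned}
$$

It preserves $\rho$ and $\psi$, and hence $W$. It carries $\mu_t$ to $\mu_{c^1c^2t}$. Thus $(t,x)$ and $(c^1c^2t,gx)$ have the same link law and the same signature.

Now use goodness to choose $c\in C$ agreeing with $tt'$ on $S(a)$. If $x$ has label $\mathsf D_i$, require agreement at $i$ as well. We choose $c^1,c^2$, with $c^1c^2=c$, so that $gx$ and $x'$ agree except possibly in their last entry.

For landmarks with label $\mathsf L_j$ and codewords $w,w'$, take $c^{e(j)}=ww'$. For data points, choose $c^1$ with $c^1_i=s_1s_1'$. Equality of the signs $\chi$ then gives

$$
c^2_is_2=t_it_i's_1s_1's_2=s_2'.
$$

The pairs $(ct,gx)$ and $(t',x')$ have the same word $a$, and $ct=t'$ on $S(a)$. The erasure observation completes the proof. ∎

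**Lemma 12.** There is a function $\bar W$, with values in $[1/10,1]$ and independent of $t$, such that for all $x$ and $\kappa'$,

$$
\sum_{y:\,\kappa_t(y)=\kappa'}\mu_t(y)W(x,y)=p(\kappa')\,\bar W(\kappa_t(x),\kappa').
$$

*Proof.* The factor $\rho$ is determined by the two signatures. So is every factor involving a $z$, since it has the form $1+\theta a_i\chi$.

The only remaining factor is $1+\theta w_is_{e(j)}$, between a landmark and a data point. It averages to one over $y$ with a given signature. If $y$ is the data point, this is because $s_1$ and $s_2$ are each uniform given $\chi$. If $y$ is the landmark, it follows from Lemma 10(2). The bounds on $\bar W$ hold because it is an average of values of $W$. ∎

#### Proof of (c)

We compare the GCN with a deterministic network on signatures that is the same under both hypotheses. Define

$$
T(\kappa,\kappa')=\frac{p(\kappa')\bar W(\kappa,\kappa')}{\sum_{\kappa''}p(\kappa'')\bar W(\kappa,\kappa'')}.
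$$

Write $\operatorname{osc}f=\max f-\min f$. Since $T(\kappa,\kappa')\ge p(\kappa')/10$, we have $\operatorname{osc}(Tf)\le0.9\operatorname{osc}f$.

By Lemma 11 and stability, the feature has a common limit $f(\kappa)\in[-1,1]^d$ at all points with good signature $\kappa$, in both models. Set $f(\kappa)=0$ for the other signatures. Define matrices with rows indexed by signatures by

$$
X^{(0)}=(\lambda/n)f,\qquad X^{(h+1)}=\sigma\big(TX^{(h)}V^{(h)}\big).
$$

Put $\Gamma_h=\lambda\prod_{h'<h}\|V^{(h')}\|$. By induction, every column satisfies

$$
\|X^{(h)}_{\cdot j}\|_\infty\le\Gamma_h/n,\qquad
\operatorname{osc}X^{(h)}_{\cdot j}\le2(0.9)^h\,\Gamma_h/n. \tag{5}
$$

Fix either hypothesis. Let $\kappa_v$ be the signature of vertex $v$, and let $\hat p$ be the empirical law of the signatures. Set

$$
\eta_n=\|\hat p-p\|_1+\max_u\sum_{\kappa'}\Big|\sum_{v:\,\kappa_v=\kappa'}\hat A_{uv}-T(\kappa_u,\kappa')\Big|.
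$$

There are finitely many signatures. Lemma 12, Hoeffding's inequality and a union bound therefore give $\eta_n\to0$ in probability. By Lemma 9, we may also assume that $1/11\le n\pi_G(v)\le11$ for every $v$.

Consider the error

$$
R_h=\max_{j\le d}\sum_v\pi_G(v)\,\big|M^{(h)}_{vj}-X^{(h)}_{\kappa_vj}\big|.
$$

The matrix $\hat A$ is a contraction on $L^1(\pi_G)$. On a function of the signature, $\hat A$ and $T$ differ pointwise by at most $\eta_n$ times its oscillation, because both have row sums one. Since $\sigma$ is 1-Lipschitz, (5) gives

$$
R_{h+1}\le\|V^{(h)}\|\Big(R_h+2\eta_n(0.9)^h\,\Gamma_h/n\Big).
$$

Iterating, and using $\Gamma_K\le1$, yields

$$
nR_K\le nR_0/\lambda+20\eta_n .
$$

This estimate does not depend on the depth. By (4) and the bound on the mass of signatures that are not good,

$$
nR_0/\lambda\le22e^{-r/50}+o(1)
$$

with high probability.

Let $\bar H=\sum_\kappa p(\kappa)X^{(K)}_{\kappa\cdot}$. This vector is deterministic and does not depend on the hypothesis. With high probability,

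$$
n\|\hat H-\bar H\|_\infty\le11nR_K+\eta_n\le\zeta,\qquad\text{where }\zeta=250e^{-r/50}.
$$

Shifting the uniform law on $[-\epsilon,\epsilon]^d$ by at most $\zeta$ in each coordinate changes it by at most $d\zeta/(2\epsilon)$ in total variation. Compare each hypothesis with the noisy version of $\bar H$. The two laws of $H$ are then within $d\zeta/\epsilon+o(1)$ in total variation. Every test consequently has error at least $1/2-d\zeta/(2\epsilon)-o(1)$, which proves (c).

#### Statistics that reveal the coset

Parts (a) and (b) use four facts, valid under every $\mu_t$.

**(F1)** The degree function is at least $3/8$ at landmarks and at most $0.31$ at data points.

**(F2)** For $x$ with label $\mathsf L_j$, the integral of $W(x,\cdot)$ over the landmarks equals $j/(16q)$ plus a constant depending only on $q$.

**(F3)** For $x$ with label $\mathsf D_i$, consider the integral of $W(x,\cdot)$ over points with label $\mathsf L_j$. It is at most $0.152/(2q)$ if $\mathrm{bit}_j(i)=0$, and at least $0.202/(2q)$ otherwise.

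These follow directly from the definition of $W$.

For the fourth fact, fix landmarks $x=(1,w,z)$ and $x'=(2,w',z')$. Put

$$
\beta=ww't\in tC.
$$

Let $P_i(x,x')$ be the mean of the triple

$$
\big(W(x,y),\;W(x',y),\;W(x,y)W(x',y)\big)
$$

conditional on $y$ having label $\mathsf D_i$. Abbreviate $a=z_it_i$, $a'=z_i't_i$, $\rho_1=\rho(\mathsf L_1,\mathsf D_i)$ and $\rho_2=\rho(\mathsf L_2,\mathsf D_i)$.

Given $\chi$, the product $(1+\theta w_is_1)(1+\theta w_i's_2)$ has mean $1+\theta^2\beta_i\chi$. Since $\mathbb E\chi=\theta$, the three entries of $P_i$ are

$$
\rho_1(1+\theta^2a),\qquad \rho_2(1+\theta^2a'),
$$

$$
\rho_1\rho_2\Big[1+\theta^2(a+a'+aa')+\theta^3\beta_i\,(1+a+a'+\theta^2aa')\Big].
$$

The first two entries determine $a$ and $a'$. The third then determines $\beta_i$, because $|1+a+a'+\theta^2aa'|\ge1-\theta^2$. This proves the following.

**(F4)** For each $i$, the triple $P_i$ takes one of eight values, indexed by $(a,a',\beta_i)$. These values do not depend on $t$. They are separated in maximum norm by an absolute constant $c_0>0$.

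#### Proof of (a)

Take a sample with $N=\Lambda r$ vertices, where $\Lambda$ is an integer constant chosen below. In this part, $o(1)$ refers to $r\to\infty$.

For each vertex, consider the number of its neighbors in the whole graph, among the landmarks, and in each landmark class. Given its latent point, each count is binomial with $N-1$ trials. After division by $N-1$, all these counts are within $1/(100q)$ of their means, except with probability at most

$$
2N(q+2)\exp\big(-\Omega(N/q^2)\big)=o(1).
$$

On this event, successive use of (F1), (F2) and (F3) recovers every label from the graph. It therefore suffices to analyze a test that is given the true labels.

Let $u,u'$ be the first vertices with labels $\mathsf L_1,\mathsf L_2$. They exist with probability $1-o(1)$. Condition on all labels and on $x_u,x_{u'}$. Write $A$ for the adjacency matrix. For the $n_i$ vertices $v$ with label $\mathsf D_i$, the triples

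$$
(A_{uv},\;A_{u'v},\;A_{uv}A_{u'v})
$$

are independent, with mean $P_i(x_u,x_{u'})$. Round their average to the nearest value in (F4), choosing arbitrarily if $n_i=0$. By Hoeffding's inequality, the resulting estimate $\hat\beta_i$ is wrong with probability at most $6\exp(-c_0^2n_i/2)$.

Since $n_i\sim\mathrm{Bin}(\Lambda r,1/(2r))$, the expectation of this bound is at most

$$
6\exp\Big(-\frac\Lambda2\big(1-e^{-c_0^2/2}\big)\Big).
$$

Choose $\Lambda$ to make this at most $1/500$. By Markov's inequality, the probability that $\hat\beta$ has at least $r/50$ errors is at most $1/10$. When it has fewer errors, the nearer of $C$ and $\tau C$ is the correct coset, by Lemma 10(3). Under each hypothesis, the total error is at most $1/10+o(1)\le1/4$. This proves (a).

#### Proof of (b)

Represent both graphons on $[0,1]$, with an arbitrary measure-preserving relabeling. Put $\delta=\|W_0-W_1\|_\square$. Each point of $[0,1]$ now has a label in each model.

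Splitting functions into positive and negative parts shows that $\|(W_0-W_1)f\|_1\le4\delta$ whenever $|f|\le1$, where graphons act as integral operators. Thus, for $|f_0|,|f_1|\le1$,

$$
\|W_0f_0-W_1f_1\|_1\le4\delta+\|f_0-f_1\|_1. \tag{6}
$$

Apply (6) three times.

1. With $f_b=1$, (F1) shows that the kinds of points disagree on a set of measure $O(\delta)$.
2. With $f_b$ the indicator of the landmarks of model $b$, (F2) shows that landmark labels disagree on a set of measure $O(q\delta)$.
3. With $f_b$ the indicator of label $\mathsf L_j$ in model $b$, (F3) shows that the $j$th bits of the data labels disagree on a set of measure $O(q^2\delta)$.

In total, the labels disagree on a set of measure $O(q^3\delta)$. If this measure exceeds $1/(4q)$, then $\delta=\Omega(q^{-4})$, which suffices. Otherwise, let $\mathcal P$ be the set of pairs $(u,u')$ with labels $(\mathsf L_1,\mathsf L_2)$ in both models. It has measure at least $1/(16q^2)$.

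Choose independent uniform signs $\xi_1,\dots,\xi_r$. Let $f_b$ equal $\xi_i$ on label $\mathsf D_i$ of model $b$, and zero on its landmarks. Define

$$
Z_b(u,u')=\int f_b(y)\,\big(W_b(u,y),\,W_b(u',y),\,W_b(u,y)W_b(u',y)\big)\,dy.
$$

We have $\|f_0-f_1\|_1=O(q^3\delta)$. Replace the factors of $Z_0$ by those of $Z_1$, one at a time. Each replacement of a graphon factor costs at most $4\delta$ in $L^1$, as one sees by fixing the other of $u,u'$. Hence, for every choice of signs,

$$
\iint\|Z_0-Z_1\|_1\,du\,du'=O(q^3\delta). \tag{7}
$$

For $(u,u')\in\mathcal P$,

$$
Z_0-Z_1=\frac1{2r}\sum_{i=1}^r\xi_i\big(P_i^{(0)}-P_i^{(1)}\big),
$$

where $P^{(b)}_i$ is the triple in model $b$. The two words $\beta$ lie in $C$ and $\tau C$. By (F4), more than $r/25$ of these differences have maximum norm at least $c_0$.

Khintchine's inequality states that $\mathbb E|\sum_i\xi_iv_i|\ge\|v\|_2/\sqrt2$. Applying it to each coordinate gives $\mathbb E_\xi\|Z_0-Z_1\|_1=\Omega(r^{-1/2})$ on $\mathcal P$. Integrating and comparing with (7), we obtain

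$$
q^3\delta=\Omega(q^{-2}r^{-1/2}).
$$

This proves (b) and completes the proof of Theorem 4. ∎

### 4.3. Proof of Theorem 5

A tuple of vertices appears in one link for each of its common neighbors. Counting tuples inside links therefore introduces a bias, which can be exponential in the size of the tuple. However, each of those links sees a constant fraction of the common neighbors. It can thus correct the bias up to a factor independent of the tuple size.

For a set $E$ of graphs on $[s]$, define

$$
\Phi_{E,n}(F)=\frac1{n^s}\sum_{y}\frac{\mathbf 1\{F[y]\in E\}}{\max\{|N_F(y)|/n,\ \ell^{s+1}\}}.
$$

The sum is over ordered $s$-tuples of distinct vertices of $F$, and $N_F(y)$ is their common neighborhood in $F$. Write $P_W(E)=\Pr[G(s,W)\in E]$.

**Lemma 13.** The feature $\Phi_{E,n}$ is stable and takes values in $[0,\ell^{-s-1}]$. If $W$ is $\ell$-lower bounded and $K(n)\to\infty$, then in probability

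$$
\frac1n\sum_v\Phi_{E,n}(L(v))\to\bar\alpha,\qquad
\frac1n\mathbf 1^T\hat A^K\big(\Phi_{E,n}(L(v))\big)_v\to\alpha,
$$

for constants satisfying

$$
P_W(E)\le\bar\alpha\le P_W(E)/\ell,\qquad \ell\bar\alpha\le\alpha\le\bar\alpha/\ell. \tag{8}
$$

*Proof.* The range is immediate. For stability, take $F\sim G(N,U)$ as in Definition 1. By (2) and $N/n\to p$, we may replace $|N_F(y)|/n$ by $pQ_U(x_y)$, with a uniformly vanishing error. Given $N$, the resulting terms are bounded, and terms on disjoint tuples are independent. The normalized sum thus has conditional variance $O(1/n)$. It converges to

$$
p^s\,\mathbb E_y\left[\frac{P_U(E\mid y)}{\max\{pQ_U(y),\ell^{s+1}\}}\right].
$$

Here $y$ is a tuple of independent latent points, and $P_U(E\mid y)$ is the conditional probability that their sampled graph lies in $E$.

For the link at a point $x$ of $W$, this limit is

$$
f(x)=\int P_W(E\mid y)\,\frac{\prod_{i=1}^sW(x,y_i)}{Q_W(x,y_1,\dots,y_s)}\,d\mu^s(y).
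$$

The truncation has no effect because $Q_W(x,y_1,\dots,y_s)\ge\ell^{s+1}$. Moreover,

$$
\ell\,Q_W(y)\le Q_W(x,y_1,\dots,y_s)\le Q_W(y),\qquad
\int\prod_iW(x,y_i)\,d\mu(x)=Q_W(y).
$$

Integrating over $x$ gives $P_W(E)\le\int f\,d\mu\le P_W(E)/\ell$. By (3), (4) and the law of large numbers, the two limits in the lemma are

$$
\bar\alpha=\int f\,d\mu,\qquad \alpha=\int f\,\frac{d_W}{D(W)}\,d\mu .
$$

This proves (8). ∎

Now put $s=Jm$. Let $E$ be the event that each of $J$ disjoint blocks of $m$ vertices passes the test in Definition 3. The blocks are independent, so

$$
P_{W_0}(E)\ge(3/4)^J,\qquad P_{W_1}(E)\le4^{-J}.
$$

Use the feature $\ell^{s+1}\Phi_{E,n}$ in all $d$ coordinates, with $\lambda=1$ and identity weights. This is a bounded local GCN. All its entries are nonnegative, so ReLU acts as the identity. By Lemma 13, under $W_b$ every coordinate of $n\hat H$ converges to a constant $h_b$, where

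$$
h_0\ge\ell^{s+2}(3/4)^J=2\Delta,\qquad h_1\le\ell^{s-1}4^{-J}\le\Delta.
$$

The last inequality uses $3^J\ge2/\ell^3$.

Output $\hat B=0$ exactly when some coordinate of $nH$ exceeds $h_1+\epsilon+\Delta/4$. Under $W_1$, this has probability tending to zero. Under $W_0$, with high probability every coordinate of $n\hat H$ is at least $h_1+3\Delta/4$. Given such an embedding, the noisy coordinates exceed the threshold independently, each with probability at least $\min\{1,\Delta/(4\epsilon)\}$. The error under $W_0$ is therefore at most $\exp(-d\Delta/(4\epsilon))+o(1)$. Averaging over $B$ proves the theorem. ∎

### 4.4. Proof of Theorem 8

Choose distinct vectors $g_0,\dots,g_{k-1}$ in $(3\epsilon\mathbb Z)^d\cap[0,\ell/2]^d$. Choose $\gamma>0$ with

$$
k\gamma/\ell^2<\min\{1/4,\epsilon/4\}.
$$

Repeating pairwise tests on disjoint blocks gives an integer $s$ and sets $E_i$ of graphs on $[s]$ such that

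$$
P_{W_i}(E_i)\ge1/2,\qquad P_{W_j}(E_i)\le\gamma\quad(j\ne i).
$$

Let $\alpha_{ij}$ and $\bar\alpha_{ij}$ be the limits in Lemma 13 for $E_i$ under $W_j$. By (8), $\alpha_{ii}\ge\ell/2$ and $\bar\alpha_{ii}/\alpha_{ii}\le1/\ell$. For $i\ne j$, we have $\bar\alpha_{ij}\le\gamma/\ell$ and $\alpha_{ij}\le\gamma/\ell^2$.

Take identity weights, identity activation, $\lambda=1$, depth tending to infinity, and the stable feature

$$
\phi_n=\sum_i g_i\,\Phi_{E_i,n}/\alpha_{ii}.
$$

Under $W_j$, the $\ell_1$ norm of each column of $M^{(0)}$ converges to at most $1/2+k\gamma/\ell<1$. Thus (1) holds with high probability.

The limit of $n\hat H$ is within $k\gamma/\ell^2<\epsilon/4$ of $g_j$ in maximum norm. Hence $\|nH-g_j\|_\infty<3\epsilon/2$ with high probability, and the nearest of the chosen vectors identifies $j$.

For the converse, each entry of $\hat AM^{(0)}$ has absolute value at most $\|M^{(0)}\|$ divided by the minimum degree. Constraint (1) therefore gives $\|n\hat H\|_\infty\le1/\ell+o(1)$ with high probability. The same bound is immediate if $K=0$.

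So $nH$ lies with high probability in a cube of side $2(1/\ell+\epsilon)+o(1)$. Under each hypothesis, its density is at most $(2\epsilon)^{-d}$. Summing over the $k$ disjoint decision regions bounds the probability of success by

$$
\frac1k\Big(1+\frac1{\ell\epsilon}\Big)^d+o(1).
$$

This proves the converse. ∎

## References

[M] A. Magner. The role of dimension in graph convolutional networks. Manuscript.

A. Aamand, J. Y. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, and T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. arXiv:2211.03232, 2022.

J. Böker, R. Levie, N. Huang, S. Villar, and C. Morris. Fine-grained expressivity of graph neural networks. arXiv:2306.03698, 2023.

G. Bouritsas, F. Frasca, S. Zafeiriou, and M. M. Bronstein. Improving graph neural network expressivity via subgraph isomorphism counting. arXiv:2006.09252, 2020.

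J.-Y. Cai, M. Fürer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. *Combinatorica*, 12:389–410, 1992.

Z. Chen, L. Chen, S. Villar, and J. Bruna. Can graph neural networks count substructures? arXiv:2002.04025, 2020.

J. Gaudio and E. Mossel. Shotgun assembly of Erdős–Rényi random graphs. arXiv:2010.14661, version of 2022.

D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. *Journal of the American Statistical Association*, 47:663–685, 1952.

N. Keriven, A. Bietti, and S. Vaiter. On the universality of graph neural networks on large random graphs. arXiv:2105.13099, 2021.

T. N. Kipf and M. Welling. Semi-supervised classification with graph convolutional networks. In *ICLR*, 2017.

A. Loukas. How hard is to distinguish graphs with graph neural networks? arXiv:2005.06649, 2020.

A. Magner, M. Baranwal, and A. O. Hero III. Fundamental limits of deep graph convolutional networks. arXiv:1910.12954, 2020.

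C. Morris, M. Ritzert, M. Fey, W. L. Hamilton, J. E. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI*, 2019.

E. Mossel and N. Ross. Shotgun assembly of labeled graphs. *IEEE Transactions on Network Science and Engineering*, 6:145–157, 2019.

R. O'Donnell, J. Wright, C. Wu, and Y. Zhou. Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In *SODA*, 2014.

L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63:2135–2157, 1984.

P. A. Papp and R. Wattenhofer. A theoretical comparison of graph neural network extensions. arXiv:2201.12884, 2022.

D. Sandfelder, P. Vijayan, and W. L. Hamilton. Ego-GNNs: Exploiting ego structures in graph neural networks. arXiv:2107.10957, 2021.
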